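# Can you trust feature selection up to a few mistakes? A sharp hardness threshold for LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastounis, Cucker and Hansen showed that the support of a LASSO minimiser can be computed from inexact data, without ever giving a wrong answer, in time polynomial in the number $N$ of features and in the logarithms of the data size and a condition number. We determine how far this extends when some features may be misclassified. Let $\mathscr C_k$ be the condition number for the task of making at most $k$ mistakes. If it is finite, logarithmically many digits suffice to guarantee $N-k$ correctly classified features. Efficient algorithms can guarantee far fewer. For $k=\lfloor N^\alpha\rfloor$ and $0<\alpha,\beta<1$, they can guarantee $N^\beta$ correct features if $\alpha+\beta<1$, and they cannot if $\alpha+\beta>1$, unless $\mathrm P=\mathrm{NP}$. This worst-case lower bound, in the Turing model, holds for square matrices with entries $0,\pm1$, even if the time may be polynomial in $\mathscr C_k$ itself. For the same $k$, efficient randomised algorithms cannot guarantee a fraction $\frac12+\epsilon$ of correct features unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the Exponential Time Hypothesis, no efficient deterministic algorithm guarantees a constant fraction, already for some polylogarithmic $k$.

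## 1. Introduction

A list of selected features is often read as a scientific finding, so it matters whether the computation behind it can be trusted. For the LASSO [24], Bastounis, Cucker and Hansen [3] answered this with a condition number $\mathscr C_{\mathrm{UL}}$, the reciprocal of the distance to a change of support. When it is finite, the support can be certified efficiently from approximate data. When it is infinite, an algorithm that never errs must be allowed to run forever.

One borderline feature among millions is enough to make $\mathscr C_{\mathrm{UL}}$ infinite. The natural improvement is therefore to tolerate a few mistakes, and to pay only for the precision that this weaker task needs.

**Definition 1.1.** Fix a rational $\lambda>0$. An *input* is a pair $\iota=(y,A)\in\mathbb R^m\times\mathbb R^{m\times N}$ with $m\le N$. Let $\Xi(\iota)$ be the family of supports of the minimisers of
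$$F_\iota(x)=\|Ax-y\|_2^2+\lambda\|x\|_1 .$$
The *error* of a set $T\subseteq[N]=\{1,\dots,N\}$ is
$$\mathsf{err}(T,\iota)=\min_{S\in\Xi(\iota)}|T\triangle S|.$$

**Remark 1.2 (Inexact input and trust).** As in [3], an algorithm sees $\iota$ only through approximations, of any precision it requests. It is *trustworthy with tolerance $K$* if every set that it returns has error at most $K$, whichever approximations were supplied. It may run forever.

The paper is devoted to two questions.

> *Suppose that moderate precision determines all but $k$ of the features. Can an efficient trustworthy algorithm get all but $k$ of them right? If not, how many can it guarantee?*

### 1.1. Condition with a tolerance

Write $\|\iota\|$ for the largest modulus of an entry of $\iota$, and $[\![\iota]\!]=\max\{1,\|\iota\|\}$.

**Definition 1.3.** For an integer $k\ge0$, and with $\inf\varnothing=\infty$, set
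$$\mathscr C_k(\iota)=\inf\big\{\delta^{-1}:\ \delta>0,\ \text{some } T \text{ has } \mathsf{err}(T,\iota')\le k \text{ for all } \iota' \text{ with }\|\iota'-\iota\|\le\delta\big\}.$$

These numbers do not increase with $k$, and $\mathscr C_0=\mathscr C_{\mathrm{UL}}$ (Remark 4.4). Any trustworthy algorithm with tolerance $k$ can be forced to read $\log_2\mathscr C_k-1$ digits (Section 3). As an example, let $A$ be the identity and let $|y_j|=\lambda/2$ for exactly $k\ge1$ indices. Then $\mathscr C_{k-1}=\infty$, while $\mathscr C_k<\infty$.

### 1.2. Two kinds of hardness of approximation

The least $k$ with $\mathscr C_k(\iota)<\infty$ is a local threshold of the kind studied in *generalised hardness of approximation* [5]: below it, no amount of computation helps. Classical hardness of approximation concerns the threshold below which no *efficient* computation helps. The theorem of [3] says that the second threshold is zero whenever the first is. We show that, unless $\mathrm P=\mathrm{NP}$, the two can otherwise lie at opposite ends of the interval $[0,N]$.

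## 2. Main result

Put
$$L_k(\iota)=\log_2\big(2N[\![\iota]\!]\max\{1,\mathscr C_k(\iota)\}\big).$$
A deterministic algorithm has *type $(k,K)$* if it is trustworthy with tolerance $K$ and halts whenever $\mathscr C_k(\iota)<\infty$. It is *efficient* if it then takes time $(NL_k)^{O(1)}$. Thus [3] gives an efficient algorithm of type $(0,0)$. When $k$ and $K$ depend on $N$, all requirements are imposed only for large $N$. Implied constants may depend on $\lambda$ and on the other fixed parameters.

Our lower bounds allow much more time than efficiency does. Call a running time *pseudo-polynomial* if it is bounded by a polynomial in $N$, $[\![\iota]\!]$ and $\mathscr C_k(\iota)$.

**Theorem 2.1.** *Let $\alpha,\beta\in(0,1)$ and $\epsilon\in(0,\frac12)$ be rational.*

1. *Let $\alpha+\beta>1$. Unless $\mathrm P=\mathrm{NP}$, no algorithm of type $(\lfloor N^\alpha\rfloor,\,N-N^\beta)$ runs in pseudo-polynomial time.*
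2. *Let $k=\lfloor N^\alpha\rfloor$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomised algorithm has the following property: for all inputs with $\mathscr C_k<\infty$ and all approximations, with probability at least $2/3$ it returns in pseudo-polynomial time a set of error at most $(\frac12-\epsilon)N$.*
3. *There is an absolute constant $c_0$ such that, under the Exponential Time Hypothesis, no algorithm of type $(\lfloor(\log_2N)^{c_0}\rfloor,\,(1-\epsilon)N)$ runs in pseudo-polynomial time.*

*Each statement remains true if the time bound is required only for inputs with $A\in\{0,\pm1\}^{N\times N}$ and $\|y\|_\infty\le1+\lambda$.*

The following algorithms show how close to optimal these bounds are.

**Theorem 2.2.** *There are algorithms, taking $k$ as an additional argument and reading $O(L_k)$ digits of each entry, with the following types and running times.*

1. *Type $(k,k)$, in time $N^{O(k+1)}L_k^{O(1)}$.*
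2. *Type $\big(k,\,N-\lfloor N/(4k+2)\rfloor\big)$, in time $(NL_k)^{O(1)}$.*
3. *Type $(k,\,8kN/b)$, in time $2^b(NL_k)^{O(1)}$, for any given integer $1\le b\le N$.*

**Remark 2.3 (Sharpness).** Theorem 2.2(2) gives an efficient algorithm of type $(\lfloor N^\alpha\rfloor,N-N^\beta)$ whenever $\alpha+\beta<1$. The transition is therefore on the line $\alpha+\beta=1$; we make no claim about the line itself. For $k=\lfloor\sqrt N\rfloor$, the data allow a guarantee of $N-\sqrt N$ correct features, but the best exponent for an efficient guarantee is $1/2$.

The constant $\frac12$ in Theorem 2.1(2) is optimal, since tossing a coin for each feature gives error at most $(\frac12+\epsilon)N$ with high probability. Theorem 2.1(3) is optimal up to the value of $c_0$, since Theorem 2.2(3) efficiently achieves tolerance $\epsilon N$ when $k=O(\log N)$.

**Remark 2.4 (What is hard).** In our reduction, the inputs on which the algorithm must halt have $\mathscr C_k=O(N^{30})$. So $O(\log N)$ digits suffice, and solving the LASSO on those digits gives an answer with error $O(k)$. The difficulty is to know that it is safe to stop. These inputs cannot be efficiently distinguished from inputs at which almost every feature is switched by arbitrarily small perturbations.

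### 2.1. Connection to earlier work

*Condition and inexact data.* Measuring time and precision against the distance to ill-posedness goes back to Renegar [22]. The setting is that of [3], whose sequel [4] treats random data. Both concern the exact support. The indistinguishability argument used below is standard in [3, 5, 22]. We know of no earlier complexity lower bound for trustworthy feature selection in terms of a condition number with a tolerance.

*Geometry of the LASSO.* The polytope of minimisers, and linear programs that test whether a feature can vanish on it, appear in [25]. The square-root estimate in Proposition 4.2 is the one behind gap safe screening [8]. Splitting into blocks, as in Theorem 2.2, is a familiar device in approximation algorithms [12].

*Sparse solutions.* Hardness results for sparse solutions and feasible subsystems include [1, 2, 9, 20]. Much larger gaps have recently been obtained for codes and lattices. See Hair and Sahai [11], who adapt an encoding due to OpenAI, and the near-linear gaps for the weight of codewords in [21]. Lemma 6.3 below is a sparsity gap of this kind, and we claim no priority for its size. We prove it directly because we need non-negativity and stability.

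Even a sparsity gap of $N^{1-\epsilon}$ does not suffice here, because it allows almost all coordinates to vanish in both cases. The new ingredient is the two-sided gap of Proposition 5.1. For any $\alpha+\beta>1$, it separates fewer than $N^\beta$ *non-zero* coordinates from at most $N^\alpha$ *zero* coordinates, stably under inverse polynomial errors.

*Pseudorandomness in reductions.* Encoding witnesses by list-recoverable objects is due to Umans [26], and Marx [19] used families of hash functions to create large gaps. Amplification by dispersers follows Zuckerman [27]. We also use the fingerprints of Karp and Rabin [15], and the expanders and extractors of Guruswami, Umans and Vadhan [10]. The PCP theorem is not needed.

## 3. Preliminaries on the model and on the LASSO

Algorithms are oracle Turing machines. On a request for precision $\rho\in\mathbb N$, the oracle returns a dyadic input within $2^{-\rho}$ of $\iota$, with $O(\rho+\log[\![\iota]\!])$ bits per entry. The request costs at least $\rho$ steps.

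The *rounding oracle* for $\iota$ rounds each entry to a nearest multiple of $2^{-\rho}$. Its answers up to precision $\rho$ are valid for every $\iota'$ with $\|\iota'-\iota\|\le2^{-\rho-1}$. Hence:

**(O)** Suppose that a trustworthy algorithm with tolerance $K$, run with the rounding oracle for $\iota$, returns $T$ using precision at most $\rho$. Then $\mathsf{err}(T,\iota')\le K$ whenever $\|\iota'-\iota\|\le2^{-\rho-1}$. In particular, $\mathscr C_K(\iota)\le2^{\rho+1}$.

Let $a_1,\dots,a_N$ be the columns of $A$. We use the following standard facts; see [3, 25].

**(F1)** Minimisers exist, and each satisfies $F_\iota(x)\le\|y\|_2^2$. For rational data, one can be computed exactly in polynomial time by convex quadratic programming [17].

**(F2)** Put $r=y-Ax$ and $c=2A^{\mathrm T}r/\lambda$. Then $x$ is a minimiser if and only if $\|c\|_\infty\le1$ and $c_j=\operatorname{sgn}x_j$ whenever $x_j\ne0$.

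**(F3)** If $x$ is a minimiser, expanding the square gives, for all $x'$,
$$F_\iota(x')-F_\iota(x)=\|A(x'-x)\|_2^2+\lambda\big(\|x'\|_1-c^{\mathrm T}x'\big).$$
Both terms are non-negative. So $r$ and $c$ depend only on $\iota$, and the minimiser is unique if the columns with $|c_j|=1$ are linearly independent.

**(F4)** By (F2) and Carathéodory's theorem for cones, each member of $\Xi(\iota)$ contains a member with at most $m$ elements.

## 4. The supports near a given input

Fix $\iota$, its vectors $r$ and $c$, and a number $0\le\eta\le\frac12$. Set
$$E=\{j:|c_j|\ge1-\eta\},\qquad \bar a_j=\operatorname{sgn}(c_j)\,a_j,\qquad Q=\{f:\|f-(y-r)\|_\infty\le\eta\}.$$
Call $I\subseteq E$ *sufficient* if the cone generated by $\{\bar a_j\}_{j\in I}$ meets $Q$. This is a linear feasibility problem. Let $\mathcal F_\eta(\iota)$ be the family of sufficient sets with at most $m$ elements.

The first two propositions compare this family with the supports that occur near $\iota$. All proofs are in Section 6.

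**Proposition 4.1.** *Let $I\in\mathcal F_\eta(\iota)$ and $\delta>2\eta[\![\iota]\!]$. There is an input $\iota'$ with $\|\iota'-\iota\|\le\delta$, $\Xi(\iota')=\{I\}$ and $\mathscr C_0(\iota')<\infty$.*

**Proposition 4.2.** *Let $H=2N(\lambda+\lambda^{-1})[\![\iota]\!]$. Suppose that $\|\iota'-\iota\|\le\delta$ and $\eta=H^7\sqrt\delta\le\frac12$. Then every minimiser $x'$ of $F_{\iota'}$ satisfies*
$$\operatorname{supp}x'\subseteq E,\qquad c_jx_j'\ge0\ \text{ for all } j,\qquad Ax'\in Q.$$
*In particular, $\mathcal F_\eta(\iota)$ contains a member of $\Xi(\iota')$.*

**Proposition 4.3.** *The graph on $\mathcal F_\eta(\iota)$ that joins $I$ and $I'$ when $|I\triangle I'|\le2$ is connected.*

**Remark 4.4.** The definitions give $\mathscr C_0\le\mathscr C_{\mathrm{UL}}$. Conversely, suppose that $T\in\Xi(\iota')$ for all $\iota'$ in an open ball. By (F4) and Proposition 4.1 with $\eta=0$, every inclusion-minimal support at such an $\iota'$ equals $T$. An input with several minimisers has at least two minimal supports [3]. So $\Xi=\{T\}$ on the ball, and $\mathscr C_0=\mathscr C_{\mathrm{UL}}$.

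## 5. Polytopes with a two-sided gap

An instance of Subset Sum *of size $n$* consists of integers $w_1,\dots,w_n,W\in[0,2^n)$. It is *solvable* if $w^{\mathrm T}z=W$ for some $z\in\{0,1\}^n$. Any instance can be put in this form, with $n$ as large as desired, by adding zero weights.

The problem is NP-complete [14]. Under the Exponential Time Hypothesis it has no $2^{o(n)}$ algorithm. This follows from the sparsification lemma [13] and the textbook reduction from 3-SAT [7], in which both the number of weights and their length are linear in the number of variables and clauses.

**Proposition 5.1.** *Fix a rational $0<\gamma<\frac14$. There is a polynomial-time computable power of two $R=R(n)$, with $n\le R\le n^{O(1)}$, such that the following holds for large $n$.*

*Given an instance of size $n$ and an integer $u$ with $R^{1+2\gamma}\le2^u\le2^n$, one can compute in time $2^{O(u)}$ an integer $N\in[2^u,2^{u+1}]$, a matrix $A\in\{0,\pm1\}^{N\times N}$ whose first row consists of ones, and a rational vector $f\in[0,1]^N$, with these properties.*

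1. *If the instance is solvable, some $x\ge0$ with $Ax=f$ has at most $NR^{-1+2\gamma}$ non-zero coordinates.*
2. *If it is not, every $x\ge0$ with $\|Ax-f\|_\infty\le N^{-8}$ has at most $R^{1+2\gamma}$ zero coordinates.*

The product of the two bounds is $NR^{4\gamma}$, and $\gamma$ is arbitrarily small. This is the source of the line $\alpha+\beta=1$.

## 6. Proofs of the stated results

### 6.1. Proof of Proposition 4.1

Choose $x$ supported in $I$, with $c_jx_j\ge0$ for all $j$ and $Ax\in Q$. For $j\in I$, replace $a_j$ by $a_j/|c_j|$ and $x_j$ by $|c_j|x_j$. This preserves $Ax$ and changes each entry of $A$ by at most $2\eta[\![\iota]\!]$. The signed columns $\bar a_j$, $j\in I$, now lie in the affine hyperplane $\{a:a^{\mathrm T}r=\lambda/2\}$.

We make three further changes, each arbitrarily small.

- Move these signed columns within the hyperplane so that they become linearly independent. This is possible because $|I|\le m$ and, when $I\neq\varnothing$, the hyperplane spans $\mathbb R^m$.
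- Multiply the columns outside $I$ by a number slightly below one.
- Move each $x_j$, $j\in I$, so that $c_jx_j>0$.

Call the results $A'$ and $x'$, and put $y'=r+A'x'$. Then $\iota'=(y',A')$ is within $\delta$ of $\iota$ if the changes are small enough.

By (F2) and (F3), $x'$ is the unique minimiser for $\iota'$, and its support is $I$. The equations in (F2) form a non-singular linear system for $x'_I$, and the remaining conditions are strict inequalities. They therefore stay solvable near $\iota'$, so $\mathscr C_0(\iota')<\infty$. ∎

### 6.2. Proof of Proposition 4.2

We have $H\ge4N$, $2/\lambda\le H$ and $\delta\le1$. For both inputs, the response vector and all columns have Euclidean norm at most $H/2$. Let $x$ minimise $F_\iota$. By (F1), both $\|x\|_1$ and $\|x'\|_1$ are at most $H^3/8$.

At either of the points $x$ and $x'$, the residuals for the two inputs thus have norm at most $H^4/8$ and differ by at most $H^4\delta$. So $|F_\iota-F_{\iota'}|\le H^8\delta/4$ at both points, and $F_\iota(x')-F_\iota(x)\le H^8\delta$. By (F3),
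$$\|A(x'-x)\|_2\le H^4\sqrt\delta,$$
which gives $Ax'\in Q$. If $r'$ and $c'$ belong to $\iota'$, it also gives $\|r'-r\|_2\le2H^4\sqrt\delta$. Since $\|r'\|_2\le H/2$,
$$|c_j'-c_j|\le H\Big(\frac H2\cdot2H^4\sqrt\delta+\sqrt m\,\delta\cdot\frac H2\Big)\le\eta .$$
On the support of $x'$ we have $c'_j=\operatorname{sgn}x_j'$, and the other two properties follow. For the last assertion, use (F4). ∎

### 6.3. Proof of Proposition 4.3

Let $Q'$ be the intersection of $Q$ with the cone generated by $\{\bar a_j\}_{j\in E}$. For $f\in Q'$, let $\mathcal F(f)$ consist of the sets $I\subseteq E$ with $|I|\le m$ whose cone contains $f$.

We first show that $\mathcal F(f)$ is connected. By Carathéodory's theorem, a member can be shrunk to a linearly independent member, one element at a time. It can then be enlarged to a basis of the span of $\{\bar a_j\}_{j\in E}$, that is, to a feasible basis of the system $\sum_{j\in E}x_j\bar a_j=f$, $x\ge0$.

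Given feasible bases $J$ and $J'$, minimise $\sum_{j\notin J'}x_j$ by the simplex method with Bland's rule, starting from $J$. Single exchanges lead to a feasible basis whose solution is supported in $J'$. Single exchanges outside that support then lead to $J'$.

Now suppose that $\mathcal F_\eta(\iota)=\bigcup_f\mathcal F(f)$ splits into two non-empty parts with no edge between them. Each part covers a non-empty closed subset of $Q'$ by its cones. These two subsets cover $Q'$, and they are disjoint because each $\mathcal F(f)$ is connected. This contradicts the convexity of $Q'$. ∎

### 6.4. Proof of Proposition 5.1

There are three steps. We first build a linear system in which a positive input forces many positive outputs, unless the instance is solvable. We then iterate it until its auxiliary variables are negligible in the exponent. Finally, a disperser turns many positive coordinates into almost all.

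Let $C=C(\gamma)\ge1$ be the constant of Theorem 7.2, and fix an integer $\ell\ge(2C+3)/\gamma$. Let $\nu$ be the least power of two with $\nu\ge60\ell n^2$, and put
$$q=\nu^\ell,\qquad h=\nu^{\ell-1},\qquad M=h^\ell,\qquad \Sigma=\mathbb F_q\times\mathbb F_q^\ell .$$
Thus $Mq=\nu^{\ell^2}$ and $|\Sigma|=\nu^{\ell^2+\ell}$. Let $g_t:\mathbb F_q^n\to\mathbb F_q^\ell$, for $t\in\mathbb F_q$, be the additive maps of Theorem 7.1. We regard $\{0,1\}^n$ as a subset of $\mathbb F_q^n$ and write $e_i$ for the unit vectors.

**Lemma 6.1.** *Let $U\subseteq\Sigma$ with $|U|\le\nu^{\ell^2-1}$. Let $Z$ be the set of $z\in\{0,1\}^n$ such that $(t,g_t(z))\in U$ for at least $q/n$ values of $t$. Then $|Z|<M$.*

*Proof.* Any $M$ elements of $Z$ would produce at most
$$|U|+Mq\Big(1-\frac1n\Big)\le Mq\Big(1-\frac1{2n}\Big)$$
distinct pairs $(t,g_t(z))$. By Theorem 7.1 they produce at least $M(q-nh\ell)\ge Mq(1-\frac1{60n})$. ∎

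#### 6.4.1. A system that spreads its input

Let $\mathcal P$ be the set of the first $5n^2M^2$ primes. For $p\in\mathcal P$ and $t\in\mathbb F_q$, define on $\{0,1\}^n$
$$\phi_p(z)=\Big(\sum_i2^{i-1}z_i,\ \sum_iw_iz_i\Big)\in\mathbb Z_p^2,\qquad \psi_{p,t}(z)=(\phi_p(z),g_t(z))\in V_p:=\mathbb Z_p^2\times\mathbb F_q^\ell ,$$
where $\mathbb Z_p$ denotes the integers modulo $p$. If $z_i=0$, then $\psi_{p,t}(z+e_i)=\psi_{p,t}(z)+\psi_{p,t}(e_i)$.

The system has an *input* $x_{\rm in}$ and *outputs* $x_\sigma$, $\sigma\in\Sigma$. For each pair $(p,t)$ it routes a flow through $n+1$ copies of $V_p$. The variable $\mu_i^{p,t}(v)$ is the flow through $v$ in layer $i$. The variables $\xi_i^{p,t}(v,0)$ and $\xi_i^{p,t}(v,1)$ are the flows leaving $v$ in layer $i-1$ with the choices $z_i=0$ and $z_i=1$. There are also variables $\pi_i^p(a)$, which do not depend on $t$.

For all $p$, $t$, $i\in[n]$ and $v=(a,s)\in V_p$, the equations are:

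**(G1)** $\mu_0^{p,t}(0)=x_{\rm in}$, and $\mu_0^{p,t}(v)=0$ for $v\ne0$.

**(G2)** $\mu_{i-1}^{p,t}(v)=\xi_i^{p,t}(v,0)+\xi_i^{p,t}(v,1)$ and $\mu_i^{p,t}(v)=\xi_i^{p,t}(v,0)+\xi_i^{p,t}(v-\psi_{p,t}(e_i),1)$.

**(G3)** $\mu_n^{p,t}(a,s)=0$ if the second component of $a$ is not $W$ modulo $p$.

**(G4)** $\sum_s\mu_i^{p,t}(a,s)=\pi_i^p(a)$.

**(G5)** $x_{(t,s)}=\sum_{p\in\mathcal P}\sum_{i=1}^n\sum_a\mu_i^{p,t}(a,s)$.

Write them as $Gx=0$. The matrix $G$ has entries $0,\pm1$ and is computable in polynomial time. It has at most $\nu^d$ rows and at most $\nu^d$ columns, for an integer $d$ depending only on $\ell$.

**Lemma 6.2.**

1. *If the instance is solvable, there is $x\ge0$ with $Gx=0$, $x_{\rm in}=1$, $\|x\|_\infty\le|\Sigma|^2$ and at most $\nu^{\ell+1}$ non-zero outputs.*
2. *If it is not, then for every $x\ge0$ and every $U\subseteq\Sigma$ with $|U|\le\nu^{\ell^2-1}$,*
$$x_{\rm in}\le15n\,\theta,\qquad\text{where }\ \theta=\|Gx\|_1+\sum_{\sigma\notin U}x_\sigma .$$

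*Proof.* (1) Let $z$ be a solution and let $z^{(i)}=(z_1,\dots,z_i,0,\dots,0)$. For each $(p,t)$, send one unit of flow along the path $\psi_{p,t}(z^{(i)})$, $0\le i\le n$. Define $\pi$ and the outputs by (G4) and (G5). The non-zero outputs are indexed by the pairs $(t,g_t(z^{(i)}))$ with $i\in[n]$, so there are at most $nq\le\nu^{\ell+1}$ of them. Each is at most $n|\mathcal P|\le|\Sigma|^2$, and all other variables are $0$ or $1$.

(2) Take $Z$ from Lemma 6.1 and define
$$Z_0=\{0\},\qquad Z_i^+=Z_{i-1}\cup(Z_{i-1}+e_i),\qquad Z_i=Z_i^+\cap Z .$$
Then $Z_i^+$ consists of at most $2M$ Boolean vectors, all supported in $[i]$.

*Choice of the prime.* Two distinct vectors in $Z_i^+$ have the same image under $\phi_p$ for fewer than $n$ primes. For $z\in Z_n$, the integer $w^{\mathrm T}z-W$ is non-zero and has fewer than $2n$ prime divisors. Together these exclude at most $2n^2M^2+2nM<|\mathcal P|$ primes. So we can fix $p\in\mathcal P$ such that $\phi_p$ is injective on each $Z_i^+$, and $w^{\mathrm T}z\not\equiv W\pmod p$ for all $z\in Z_n$. We drop $p$ from the notation.

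*Stray flow.* Set
$$D_i^t=\sum_{v\notin\psi_t(Z_i)}\mu_i^t(v),\qquad \hat D_i^t=\sum_{v\notin\psi_t(Z_i^+)}\mu_i^t(v),$$
and let $D_i$ and $\hat D_i$ be the averages over $t$. We use repeatedly that a signed sum of distinct equations holds up to an error of $\|Gx\|_1$.

By (G1), $D_0\le\theta$. Flow leaving $\psi_t(Z_{i-1})$ arrives in $\psi_t(Z_i^+)$, so (G2) gives
$$\hat D_i\le D_{i-1}+\theta. \tag{6.1}$$

To compare $D_i$ with $\hat D_i$, fix $i$ and $t$. Split $Z_i^+\setminus Z$ into the set $Y^t_{\rm in}$ of vectors $z$ with $(t,g_t(z))\in U$ and the set $Y^t_{\rm out}$ of the others. For $Y\subseteq Z_i^+$, write
$$\pi(Y)=\sum_{z\in Y}\pi_i(\phi(z)),\qquad \mu^t(Y)=\sum_{z\in Y}\mu_i^t(\psi_t(z)).$$
Let $z\in Z_i^+$. Since $\phi$ is injective on $Z_i^+$, a state $(\phi(z),s)$ with $s\ne g_t(z)$ lies outside $\psi_t(Z_i^+)$. Summing (G4) over $a\in\phi(Y)$ therefore gives
$$\mu^t(Y)-\theta\le\pi(Y)\le\mu^t(Y)+\hat D_i^t+\theta .$$
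Summing (G5) over those $s$ with $(t,s)\notin U$ gives $\mu^t(Y^t_{\rm out})\le\theta$. Hence
$$\pi(Y^t_{\rm out})\le\hat D_i^t+2\theta \tag{6.2}$$
and
$$D_i^t=\hat D_i^t+\mu^t(Y^t_{\rm out})+\mu^t(Y^t_{\rm in})\le\hat D_i^t+2\theta+\pi(Y^t_{\rm in}). \tag{6.3}$$

Each vector of $Z_i^+\setminus Z$ lies in $Y^t_{\rm in}$ for fewer than $q/n$ values of $t$, and $\pi$ does not depend on $t$. Thus
$$\sum_t\pi(Y^t_{\rm in})\le\frac1{n-1}\sum_t\pi(Y^t_{\rm out}).$$
Averaging (6.3), and using (6.2) and (6.1), we obtain
$$D_i\le\frac n{n-1}\big(\hat D_i+2\theta\big)\le\frac n{n-1}\big(D_{i-1}+3\theta\big).$$
As $(\frac n{n-1})^n\le4$ for $n\ge2$, it follows that $D_n\le4(3n+1)\theta$.

*The last layer.* For each $t$, the total flow in layer $n$ is at least $x_{\rm in}-\theta$, by (G1) and (G2). The flow on $\psi_t(Z_n)$ is at most $\theta$, by (G3) and the choice of $p$. So $x_{\rm in}\le D_n+2\theta\le15n\theta$. ∎

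#### 6.4.2. Iteration along a tree

Put $R=|\Sigma|^d$, so that $R^{1/\ell}=\nu^{(\ell+1)d}$. Introduce a variable $x_\omega$ for each word $\omega$ over $\Sigma$ of length at most $d$. The variable of the empty word is $x_{\rm root}$, and the $R$ words of length $d$ are the *leaves*.

For every word $\omega$ of length less than $d$, take a copy of (G1)–(G5) with input $x_\omega$, outputs $x_{\omega\sigma}$ and its own auxiliary variables. Write the whole system as $Bx=0$. There are fewer than $R$ copies, so the numbers of rows and columns of $B$ are at most $R\nu^d\le R^{1+1/\ell}$.

**Lemma 6.3.**

1. *If the instance is solvable, there is $x\ge0$ with $Bx=0$, $x_{\rm root}=1$, $\|x\|_\infty\le R^2$ and $|\operatorname{supp}x|\le R^{2/\ell}$.*
2. *If it is not, every $x\ge0$ with $x_{\rm root}\ge\frac12$ and $\|Bx\|_1\le R^{-3}$ has $x_\omega\ge\frac12R^{-2}$ for at least $R^{1-1/\ell}$ leaves $\omega$.*

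*Proof.* (1) Starting from the root, use in each copy the solution of Lemma 6.2(1) multiplied by the input of that copy. All values are at most $|\Sigma|^{2d}=R^2$. At most $\sum_{j<d}\nu^{(\ell+1)j}\le R^{1/\ell}$ copies have a non-zero input, and each has at most $\nu^d\le R^{1/\ell}$ variables.

(2) Call a word $\omega$ of length $j$ *heavy* if $x_\omega\ge\frac12|\Sigma|^{-2j}$. The empty word is heavy. Let $\omega$ be heavy and of length less than $d$, and let $U$ be the set of $\sigma$ for which $\omega\sigma$ is heavy. Then
$$\sum_{\sigma\notin U}x_{\omega\sigma}\le\frac{x_\omega}{|\Sigma|},\qquad \|Bx\|_1\le R^{-3}\le\frac{2x_\omega}{|\Sigma|}.$$
If $|U|\le\nu^{\ell^2-1}$, Lemma 6.2(2) would give $x_\omega\le45n\,x_\omega/|\Sigma|<x_\omega$. So $|U|>\nu^{\ell^2-1}$, and there are at least $\nu^{(\ell^2-1)d}=R^{1-1/\ell}$ heavy leaves. ∎

#### 6.4.3. From many positive coordinates to almost all

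Apply Theorem 7.2 with $\varepsilon=\frac14R^{-1/\ell}$, taking the leaves as the right vertices. Since $u\le n\le\frac14R^{1/\ell}$, the graph has at most $2^uR^{2C/\ell}$ edges.

Call a leaf *crowded* if it has more than $2^{u+1}R^{(2C+1)/\ell-1}$ neighbours. There are at most $\frac12R^{1-1/\ell}$ crowded leaves. For each left vertex $j$, let $\mathcal N(j)$ be its set of uncrowded neighbours, and introduce a new variable $x_j$.

Add slack variables until the total number of variables is
$$N=2^u+R^{1+1/\ell}+2.$$
For large $n$ we have $R\le2^u\le N\le2^{u+1}$. The system $Ax=f$ consists of the equations
$$\text{(sum of all $N$ variables)}=1,\qquad x_{\rm root}=N^{-4},\qquad Bx=0,\qquad x_j=\sum_{\omega\in\mathcal N(j)}x_\omega\ \text{ for each left vertex } j,$$
where $B$ acts on the tree variables. There are at most $N$ equations, and we add zero rows to make $A$ square.

*The solvable case.* Extend the vector of Lemma 6.3(1) to the variables $x_j$ by their defining equations. The sum of its coordinates is at most $NR^3\le N^4$. Divide by $N^4$, and let one slack variable bring the sum to one.

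Only uncrowded leaves contribute to the $x_j$. Since $(2C+3)/\ell\le\gamma$, the number of non-zero coordinates is, for large $n$, at most
$$1+R^{2/\ell}+R^{2/\ell}\cdot2^{u+1}R^{(2C+1)/\ell-1}\le4NR^{\gamma-1}\le NR^{2\gamma-1}.$$

*The unsolvable case.* Let $x\ge0$ with $\|Ax-f\|_\infty\le N^{-8}$, and put $\hat x=N^4x$. Then $\hat x_{\rm root}\ge\frac12$ and $\|B\hat x\|_1\le N^{-3}\le R^{-3}$. By Lemma 6.3(2), at least $\frac12R^{1-1/\ell}>\varepsilon R$ uncrowded leaves have $\hat x_\omega\ge\frac12R^{-2}$.

By Theorem 7.2, all but at most $2R^{1+\gamma}$ left vertices $j$ are adjacent to such a leaf. For these $j$,
$$\hat x_j\ge\tfrac12R^{-2}-N^{-4}>0 .$$
So $x$ has at most $2R^{1+\gamma}+R^{1+1/\ell}+2$ zero coordinates, which is at most $R^{1+2\gamma}$ for large $n$. This proves Proposition 5.1. ∎

### 6.5. Proof of Theorem 2.1

Given an instance of Subset Sum, construct $A$ and $f$ by Proposition 5.1, with $\gamma$ and $u$ specified below. Test by linear programming [16] whether
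$$P=\{x\ge0:Ax=f\}$$
is empty. If it is, the instance is unsolvable. Otherwise form the input
$$\iota=\big(f+\tfrac\lambda2e_1,\ A\big),$$
which has the form required in the last sentence of the theorem.

Every $x\in P$ has residual $r=\frac\lambda2e_1$. The first row of $A$ consists of ones, so $c=(1,\dots,1)$, and $x$ is a minimiser by (F2). Thus $E=[N]$ and $y-r=f$. We record two consequences.

**(U)** Suppose that the instance is unsolvable and $k\ge\lfloor R^{1+2\gamma}\rfloor$. Apply Proposition 4.2 with $\eta=N^{-8}$ and $\delta=N^{-16}H^{-14}$, where $H=O(N)$. Every minimiser $x'$ for an input within $\delta$ of $\iota$ has $x'\ge0$ and $\|Ax'-f\|_\infty\le N^{-8}$. It therefore has at most $k$ zero coordinates. Taking $T=[N]$ in Definition 1.3 gives $\mathscr C_k(\iota)=O(N^{30})$.

**(S)** Suppose that the instance is solvable. Some point of $P$ has a support $S$ with $|S|\le NR^{2\gamma-1}$. Since $m=N$, every set $I$ with $S\subseteq I\subseteq[N]$ belongs to $\mathcal F_0(\iota)$. By Proposition 4.1, there are inputs $\iota'$ arbitrarily close to $\iota$ with $\Xi(\iota')=\{I\}$ and $\mathscr C_0(\iota')<\infty$.

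Now let $\Gamma$ be a pseudo-polynomial algorithm of type $(k,K)$, and assume that
$$k\ge\lfloor R^{1+2\gamma}\rfloor,\qquad K<N-NR^{2\gamma-1}. \tag{6.4}$$
Run $\Gamma$ with the rounding oracle for $\iota$, which can be simulated because $\iota$ is rational. In the unsolvable case, (U) shows that $\Gamma$ halts within a fixed polynomial number $\tau(N)$ of steps.

In the solvable case, $\Gamma$ does not halt. Indeed, suppose that it returns $T$, and apply (S) to $I=S\cup([N]\setminus T)$. There are then inputs $\iota'$ arbitrarily close to $\iota$ with
$$\mathsf{err}(T,\iota')=N-|T\cap S|>K,$$
contrary to (O). So, under (6.4), simulating $\tau(N)$ steps decides the instance in time $2^{O(u)}$.

*Part (1).* Choose $\gamma$ with $4\gamma<\alpha+\beta-1$, and let $u=\lceil\alpha^{-1}(1+2\gamma)\log_2R\rceil=O(\log n)$. Then $R^{1+2\gamma}\le N^\alpha$ and $N\le4R^{(1+2\gamma)/\alpha}$. Since $\frac{1-2\gamma}{1+2\gamma}\ge1-4\gamma$, for large $n$ we get
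$$NR^{2\gamma-1}\le4N^{1-\alpha+4\gamma}<N^\beta .$$
Hence (6.4) holds, and Subset Sum is in $\mathrm P$.

*Part (3).* Take $\gamma=\frac18$ and $u=\lceil\sqrt n\,\rceil$. Then $R^{1+2\gamma}=n^{O(1)}$ is at most $(\log_2N)^{c_0}$ for an absolute constant $c_0$, and $R^{2\gamma-1}<\epsilon$ for large $n$. Hence (6.4) holds, and Subset Sum is decided in time $2^{O(\sqrt n)}$.

*Part (2).* Use the parameters of part (1), for any rational $\beta\in(1-\alpha,1)$. Let $\tau=\tau(N)$ bound the time allowed to the randomised algorithm in case (U). Run it with the rounding oracle for $\iota$, and consider the event that it returns, within $\tau$ steps, a set with more than $N/2$ elements.

In the unsolvable case, all members of $\Xi(\iota)$ have at least $N-k$ elements. A successful output has at least $(\frac12+\epsilon)N-k>N/2$ elements for large $n$. So the event has probability at least $2/3$.

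In the solvable case, use (S) to choose $\iota'$ within $2^{-\tau-1}$ of $\iota$, with $\Xi(\iota')=\{S\}$ and $\mathscr C_k(\iota')\le\mathscr C_0(\iota')<\infty$. Some oracle for $\iota'$ agrees with ours up to precision $\tau$, so the first $\tau$ steps have the same distribution for both. A successful output for $\iota'$ has at most $N^\beta+(\frac12-\epsilon)N<N/2$ elements for large $n$. So the event has probability at most $1/3$. Hence Subset Sum is in $\mathrm{BPP}$.

In all three parts, the time bound was used only at $\iota$. ∎

### 6.6. Proof of Theorem 2.2

The three algorithms run the same loop, with different stopping tests. In round $\rho=1,2,\dots$, request $\tilde\iota$ within $\delta=4^{-\rho}$ of $\iota$. Compute $H$ for $\tilde\iota$, and set $\eta=H^72^{-\rho}$. If $\eta>\frac12$, go to the next round. Otherwise solve the LASSO for $\tilde\iota$ exactly, and write $\mathcal F=\mathcal F_\eta(\tilde\iota)$. This family has two properties.

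**(a)** It contains a member of $\Xi(\iota)$, by Proposition 4.2.

**(b)** If $(\delta+3\eta[\![\tilde\iota]\!])\,\mathscr C_k(\iota)<1$, it lies in a Hamming ball of radius $k$, by Proposition 4.1 and Definition 1.3.

When $\mathscr C_k(\iota)<\infty$, both $\eta\le\frac12$ and the hypothesis of (b) hold in some round $\rho=O(L_k)$. It therefore suffices to give tests that are correct under (a) and succeed under (b).

Reduce the support of the computed minimiser to at most $m$ elements, as in (F4). Then enlarge it within $E$ to a set $I_0\in\mathcal F$ of the largest possible size, $\min\{m,|E|\}$.

Call $J\subseteq I_0$ *unavoidable* if it meets every member of $\mathcal F$. By Carathéodory's theorem, this holds exactly when $E\setminus J$ is not sufficient, so one linear program decides it. Under (b), every subset of $I_0$ of size $2k+1$ is unavoidable.

*Part (1).* List the members of $\mathcal F$ within distance $2k+2$ of $I_0$. If one has distance more than $2k$, go to the next round. Otherwise the list is all of $\mathcal F$, by Proposition 4.3. Search the sets within distance $k$ of $I_0$ for one that is within distance $k$ of every listed set, and return it if it exists. The output is correct by (a), and the search succeeds under (b). A round uses $N^{O(k+1)}$ linear programs and comparisons.

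*Part (2).* If $|I_0|\le N/2$, return $\varnothing$, whose error is at most $N/2$ by (a). Otherwise choose $\lfloor N/(4k+2)\rfloor$ disjoint subsets of $I_0$ of size $2k+1$, and return $I_0$ if all are unavoidable. The support given by (a) then agrees with $I_0$ on at least one feature of each subset. The test succeeds under (b).

*Part (3).* Split $I_0$ into at most $2N/b$ blocks of size at most $b$. Return $I_0$ if every subset of size $2k+1$ of every block is unavoidable. This takes at most $N2^b$ linear programs and succeeds under (b). When it succeeds, each $I\in\mathcal F$ omits at most $2k$ elements of each block. Since $|I|\le|I_0|$,
$$|I\triangle I_0|\le2|I_0\setminus I|\le8kN/b,$$
and (a) gives the tolerance. ∎

## 7. Tools from pseudorandomness

We state the two results of Guruswami, Umans and Vadhan that were used above.

**Theorem 7.1** ([10, Theorem 3.3]). *Let $q$ and $h$ be powers of two, and let $\chi\in\mathbb F_q[Y]$ be irreducible of degree $n$. Identify $z\in\mathbb F_q^n$ with $\sum_iz_iY^{i-1}$, and put*
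$$g_t(z)=\big((z^{h^j}\bmod\chi)(t)\big)_{j=0}^{\ell-1}\in\mathbb F_q^\ell,\qquad t\in\mathbb F_q .$$
*For every $X\subseteq\mathbb F_q^n$ with $|X|\le h^\ell$,*
$$\big|\{(t,g_t(z)):z\in X,\ t\in\mathbb F_q\}\big|\ge|X|\,\big(q-(n-1)(h-1)\ell\big).$$

The maps $g_t$ are additive because $h$ is a power of the characteristic, as observed by Cheraghchi [6]. In characteristic two, $\chi$ can be found in deterministic polynomial time [23].

**Theorem 7.2** (disperser form of [10, Theorem 1.5]). *For every rational $\gamma>0$ there is a constant $C\ge1$ with the following property. Let $R\ge2$ be a power of two, let $2^u\ge2R^{1+\gamma}$, and let $0<\varepsilon\le\frac12$. In time polynomial in $2^u$ and $1/\varepsilon$, one can construct a bipartite graph with $2^u$ left vertices, $R$ right vertices and left degrees at most $(u/\varepsilon)^C$, in which every set of more than $\varepsilon R$ right vertices is adjacent to all but at most $2R^{1+\gamma}$ left vertices.*

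The cited theorem, which improves the dependence on the error in [18], gives explicit extractors with error $\varepsilon$ for $u$-bit sources of min-entropy $\kappa$. Their seed length is $O(\log u+\log(1/\varepsilon))$, and their output length is any fixed fraction, less than one, of $\kappa$. Take $\kappa=\lceil(1+\gamma)\log_2R\rceil$, keep $\log_2R$ output bits, and join each source string to its outputs. If $2^\kappa$ left vertices avoided a set of density more than $\varepsilon$, the uniform distribution on them would violate the extractor property. Since $2^\kappa\le2R^{1+\gamma}$, this gives the stated form.
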